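# Sharp Signal Detection in the Minus Phase of Lattice Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sharp minimax threshold for detecting a positive external field on an unknown cube when the surrounding Ising model has minus boundary condition. The result holds in every dimension $d\ge2$ and at every temperature below the critical one. Bhattacharya, Mukherjee and Ray found the threshold for the plus boundary condition and suggested that a similar result might hold for the minus one. In their range of cube sizes, we prove this for $d\ge3$ and disprove it for $d=2$. In the plane the logarithmic factor in the threshold disappears, and the sharp constant is an anisotropic Cheeger constant. We also treat much smaller cubes, for which two further regimes appear.

*Keywords:* Ising model, signal detection, sharp constants, phase coexistence.

## 1. Introduction

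Let $d\ge 2$ and $\Lambda_n=[-n^{1/d},n^{1/d}]^d\cap\mathbb Z^d$. We observe one sample $\mathbf X$ from the nearest neighbor Ising model on the box $D=\Lambda_n$,
$$
\mathbb P^{\rm bc}_{D,\boldsymbol\mu}(\mathbf X=\mathbf x)\propto\exp\Big(\beta\sum_{\{i,j\}}x_ix_j+\sum_{i\in D}\mu_ix_i\Big),\qquad \mathbf x\in\{\pm1\}^D .
$$
For ${\rm bc}=\pm$, the first sum runs over the edges meeting $D$, and all spins outside $D$ equal $\pm1$. For the free condition ${\rm bc}=\mathsf f$, it runs over the edges inside $D$. We write $\beta_c$ for the critical inverse temperature.

Let $\mathcal C_s$ be the class of cubes in $\Lambda_n$ with side $L$ and volume $s=L^d$. The testing problem is
$$
H_0:\boldsymbol\mu=\mathbf 0\qquad\text{vs}\qquad H_1:\boldsymbol\mu\in\Xi(\mathcal C_s,A),
$$
where $\Xi(\mathcal C_s,A)$ consists of the fields that are at least $A$ on some $S\in\mathcal C_s$ and vanish elsewhere.

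Sharp constants for such problems were found in [4, 5] for independent observations and in [16] for dependent Gaussian ones. For Ising models, Deb, Mukherjee, Mukherjee and Yuan [13] obtained the rate of detection on lattices when $\beta<\beta_c$. Bhattacharya, Mukherjee and Ray [6, Theorem 6] obtained the constant. For $s\gg(\log n)^d$, their threshold is
$$
A_G=\sqrt{\frac{2\ell}{\chi s}},\qquad \ell=\log(n/s),\tag{1}
$$
where $\chi$ is the susceptibility. (Their statement prints $2\chi$ in place of $2/\chi$. Their proof uses $2/\chi$, which is the correct value.) At low temperature their theorem requires the plus boundary condition, so the signal points in the direction of the phase. They suggest in [6, Section 3] that a similar result might hold for the minus boundary condition, and leave this open.

A field that opposes the phase has an additional effect: it can create a droplet of the other phase. Schonmann and Shlosman [24] located this transition for a planar square with minus boundary condition and a uniform field of order $1/L$. Droplets in higher dimensions are described by the surface order large deviations of [7, 11, 26]; see [10] for weak fields. For detection we must also let the field occupy a small part of a much larger box, and control likelihood ratios on scales far below surface order.

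We measure performance by the minimax risk
$$
\mathcal R_n(A)=\inf_T\Big\{\mathbb P^{\rm bc}_{\Lambda_n,\mathbf 0}(T=1)+\sup_{\boldsymbol\mu\in\Xi(\mathcal C_s,A)}\mathbb P^{\rm bc}_{\Lambda_n,\boldsymbol\mu}(T=0)\Big\},
$$
which is nonincreasing in $A$. A sequence $A^*$ is the *sharp threshold* if $\mathcal R_n(uA^*)\to0$ for every $u>1$ and $\mathcal R_n(uA^*)\to1$ for every $u\in(0,1)$. Our results are as follows.

(i) We find the sharp threshold under the minus boundary condition for all $d\ge2$, all $\beta>\beta_c$ and $1\ll\ell\ll s$, apart from one limiting value of $\ell/L^{d-1}$ (Theorem 3).

(ii) In the range $s\gg(\log n)^d$, this threshold is $A_G$ if $d\ge3$. If $d=2$, it is an explicit constant times $s^{-1/2}$, which is smaller than $A_G$ by a factor of order $\sqrt{\log(n/s)}$ (Corollary 4).

(iii) As a by-product, we extend [6, Theorem 6] to $s\gg\log(n/s)$ and, at low temperature, to signals of unknown sign (Theorem 5).

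Section 2 treats the minus phase, Section 3 gives the by-products, and Section 4 lists what is not covered. All proofs are in Section 5.

### 1.1. Notation

Lattice distances and diameters use the supremum norm $|\cdot|$, and $B_j=[-j,j]^d\cap\mathbb Z^d$. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure. We omit $\boldsymbol\mu$ when it is zero, and $\mathbb P^\pm_{\mathbb Z^d}$ denotes the infinite volume limit. Put
$$
m=\mathbb E^+_{\mathbb Z^d}X_0,\qquad g(x)=\operatorname{Cov}^+_{\mathbb Z^d}(X_0,X_x),\qquad \chi=\sum_xg(x),\qquad M_S=\sum_{x\in S}X_x .
$$
The parameters $d$ and $\beta$ are fixed. Positive constants $c,C$ may change from line to line. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

## 2. Short Range Interactions in the Minus Phase

We first introduce the constants. For $\beta>\beta_c$ let $\tau$ be the surface tension, which is a norm on $\mathbb R^d$ [21, 26]. In a coordinate direction,
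$$
\tau_0:=\tau(e_1)=\lim_{k\to\infty}k^{1-d}\log(\mathcal Z_k^+/\mathcal Z_k^\pm).\tag{2}
$$
Here $\mathcal Z_k^+$ is the partition function of a cube of even side $k$ with plus boundary spins. For $\mathcal Z_k^\pm$, the boundary spins are plus on one side of the middle hyperplane and minus on the other.

Let $Q=[0,1]^d$ and $\operatorname{Per}(E)=\int_{\partial^*E}\tau(\nu)\,d\mathcal H^{d-1}$. The integral includes any part of the reduced boundary $\partial^*E$ that lies on $\partial Q$. Define
$$
w=\operatorname{Per}(Q)=2d\tau_0,\qquad \kappa=\frac1{2m}\inf_{E\subset Q,\,|E|>0}\frac{\operatorname{Per}(E)}{|E|},\qquad F(a)=\max_{E\subset Q}\{2ma|E|-\operatorname{Per}(E)\}.
$$
Thus $2m\kappa$ is the Cheeger constant of $Q$ for the norm $\tau$. It is positive by the isoperimetric inequality. The function $F$ is convex, vanishes on $[0,\kappa]$ and is positive on $(\kappa,\infty)$.

**Proposition 1.** *We have $2ma-F(a)\to w$ as $a\to\infty$. For each $\lambda\in(0,w)$, the function $a\mapsto(F(a)+\lambda)/a$ has a unique minimizer $a(\lambda)$ on $(0,\infty)$.*

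Our tests scan centered sums over cubes. Put $Z_S=M_S-m|S|$ if ${\rm bc}=+$, and $Z_S=M_S+m|S|$ if ${\rm bc}=-$. For $\beta<\beta_c$ we have $m=0$, and we put $Z_S=M_S$ for every boundary condition. Let
$$
K(A)=K^{\rm bc}_{D,S}(A)=\log\mathbb E^{\rm bc}_D\,e^{AZ_S}.
$$
Call $(D,S)$ *admissible* if $D$ is a box, $S$ is a cube, and $\operatorname{dist}(S,D^c)$ is at least the square root of the side of $S$.

**Theorem 2.** *Consider admissible pairs in which $S$ has side $L\to\infty$ and volume $s$, and let $0\le A\to0$.*

*(a) If $\beta>\beta_c$ and ${\rm bc}=+$, or if $\beta<\beta_c$ and ${\rm bc}\in\{\mathsf f,+,-\}$, then*
$$K(A)=(1+o(1))\,\chi sA^2/2+o(1).$$

*In the remaining parts, $\beta>\beta_c$ and ${\rm bc}=-$.*

*(b) If $\limsup AL<\kappa$, the formula in (a) holds.*

*(c) If $AL\to a\in(0,\infty)$, then $K(A)=(F(a)+o(1))L^{d-1}$.*

*(d) If $AL\to\infty$, then $K(A)=2msA+(1+o(1))\,\chi sA^2/2-(w+o(1))L^{d-1}$.*

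These estimates lead to our main result.

**Theorem 3.** *Let $d\ge2$, $\beta>\beta_c$ and ${\rm bc}=-$. Suppose that $1\ll\ell\ll s$ and $\ell/L^{d-1}\to\lambda\in[0,\infty]$, with $\lambda\neq w$. Then the sharp threshold is*
$$
A^*=\begin{cases}
\min\Big\{\sqrt{\dfrac{2\ell}{\chi s}},\ \dfrac{\kappa}{L}\Big\}, & \lambda=0,\\[3mm]
\dfrac{a(\lambda)}{L}, & 0<\lambda<w,\\[3mm]
\sqrt{\dfrac{2(\ell-wL^{d-1})}{\chi s}}, & w<\lambda\le\infty,
\end{cases}
$$
*and it is attained by a scan test.*

The three cases have a common interpretation. Detection becomes possible once the log-likelihood ratio of the true cube exceeds $\ell$. Below $\kappa/L$ the cube stays in the minus phase, and the log-likelihood ratio is about $\chi sA^2/2$. At $\kappa/L$ a macroscopic droplet appears and contributes its surface energy, which has order $L^{d-1}$. The droplet grows with $A$, but it can contribute at most $wL^{d-1}$. Anything beyond that must come from fluctuations in the plus phase inside the droplet.

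**Corollary 4.** *Let $\beta>\beta_c$, ${\rm bc}=-$ and $(\log n)^d\ll s\ll n$. The sharp threshold is $A_G$ if $d\ge3$, and $\kappa/\sqrt s$ if $d=2$.*

In the plane the constants are explicit. The exact solution of the model gives $m=(1-\sinh^{-4}2\beta)^{1/8}$, $\tau_0=2\beta+\log\tanh\beta$, and the Wulff shape
$$W=\{(x,y):\cosh x+\cosh y\le\cosh^2(2\beta)/\sinh(2\beta)\}.$$
The planar variational problem was solved in [24]: for $a>\kappa$, the maximizer is the union of the translates of $W/(2ma)$ contained in $Q$. Hence $F(a)=2ma-4\tau_0+(4\tau_0^2-|W|)/(2ma)$ for $a\ge\kappa$, and
$$
\kappa=\frac{2\tau_0+\sqrt{|W|}}{2m},\qquad a(\lambda)=\max\Big\{\kappa,\ \frac{4\tau_0^2-|W|}{m(4\tau_0-\lambda)}\Big\}.
$$
Up to normalization, this $\kappa$ is the critical value $B_0(T)$ of [24].

## 3. Other Boundary Conditions and Signals of Unknown Sign

The same arguments apply in the setting of [6].

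**Theorem 5.** *Let $d\ge2$ and $1\ll\ell\ll s$.*

*(i) In each case listed in Theorem 2(a), the sharp threshold is $A_G$.*

*(ii) If $\beta>\beta_c$ and ${\rm bc}\in\{+,-\}$, the sharp threshold against $\Xi(\mathcal C_s,A)\cup-\Xi(\mathcal C_s,A)$ is also $A_G$.*

Thus, in the plus phase, not knowing the sign of the signal costs nothing to first order.

## 4. Discussions

Theorem 3 does not determine the threshold when $\ell\sim wL^{d-1}$. At that point its order changes from $L^{-1}$ to $L^{-1/2}$, and resolving the change would require lower order terms in Theorem 2(d). We also do not treat $s\asymp\ell$, the critical temperature, or the free boundary condition at low temperature. Our tests use the value of $\beta$. Finally, $\kappa$ depends on the shape of $Q$, so it would be interesting to study the thick clusters of [4] in the minus phase.

## 5. Proofs of Main Results

### 5.1. Technical Preparations

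We use the following known facts.

**(F1) Correlation inequalities** [17, 20]. By FKG, increasing functions are positively correlated, and the law of $\mathbf X$ increases stochastically with the field and the boundary spins. In particular $\mathbb P_D^-$ increases with $D$, and the free measure lies between the minus and plus measures. By GKS, zero field two-point functions increase with the couplings. By GHS, covariances are nonincreasing in a nonnegative field; a spin frozen to $+1$ counts as an infinite field.

Together with [1, 15], this gives, for $\beta\ne\beta_c$ and $\boldsymbol\mu\ge0$,
$$
0\le\operatorname{Cov}^+_{D,\boldsymbol\mu}(X_x,X_y)\le g(x-y)\le Ce^{-c|x-y|}.\tag{3}
$$
At zero field, (3) also holds for ${\rm bc}=-$ by symmetry. When $\beta<\beta_c$, it holds at zero field for ${\rm bc}=\mathsf f$ by GKS.

**(F2) Edwards–Sokal coupling** [18]. Let $\phi_D$ be the wired FK-Ising measure with edge parameter $1-e^{-2\beta}$ on the edges meeting $D$. All other edges are declared open. Let $\phi=\phi_{\mathbb Z^d}$ be the infinite volume limit.

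Attach independent fair signs to the vertices. Give each finite cluster the sign of its lexicographically first vertex, and give infinite clusters the spin $-1$. The resulting spins have law $\mathbb P^-_D$, and we use the same symbol for the joint law. Given $\mathbf X$, the edges meeting $D$ are independent, and $\{i,j\}$ is open with probability $(1-e^{-2\beta})\mathbf 1\{X_i=X_j\}$.

In (F3)–(F5), $\beta>\beta_c$.

**(F3) Ratio mixing** ([15, Corollary 1.4]; [2] for $d=2$). If $\mathcal A$ depends on the edges in $B_j$, then almost surely, and uniformly in $\mathcal A$,
$$\phi(\mathcal A\mid\text{edges not in }B_{2j})=(1+O(e^{-cj}))\,\phi(\mathcal A).$$
On the left, $\phi$ may be replaced by $\phi_D$ for any box $D\supset B_{2j}$. Indeed, $\phi_D$ arises from $\phi$ by conditioning a layer of edges around $D$ to be open. The estimate extends to events that also involve the independent signs in $B_j$.

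**(F4) Coarse graining** ([23, 8]; [12] for $d=2$). Call $z\in\mathbb Z^d$ *good* if the configuration in the block $kz+B_{2k}$ has a cluster that touches all faces and contains every open path of diameter at least $k$ in the block. For every $\varepsilon>0$ there is $k$ such that $z$ is good with probability at least $1-\varepsilon$, under every boundary condition on $kz+B_{4k}$.

**(F5) Surface order large deviations** ([11] with [8, 9] for $d\ge3$; the treatment in [26] includes $d=2$, see also [12]). Consider the minus boundary condition on $\{1,\dots,k\}^d$. The signed measures $k^{-d}\sum_xX_x\delta_{x/k}$ satisfy a large deviation principle in the weak topology with speed $k^{d-1}$. The good rate function equals $\operatorname{Per}(E)$ at the measure with density $m(2\mathbf 1_E-1)$, for $E\subset Q$, and is infinite elsewhere. By Varadhan's lemma, for continuous $f$,
$$
k^{1-d}\log\mathbb E^-\exp\Big(\frac1k\sum_xf(x/k)(X_x+m)\Big)\longrightarrow\sup_{E\subset Q}\Big\{2m\int_Ef-\operatorname{Per}(E)\Big\}.\tag{4}
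$$
This extends to multiples $f$ of indicators of subcubes, since replacing $f$ by a continuous $f'$ changes each side by at most $2\|f-f'\|_{L^1}+o(1)$.

**(F6) Perimeter.** The functional $\operatorname{Per}$ is lower semicontinuous in $L^1$ and has compact sublevel sets among subsets of $Q$. It does not increase under intersection with a convex set, and
$$\operatorname{Per}(E\cup E')+\operatorname{Per}(E\cap E')\le\operatorname{Per}(E)+\operatorname{Per}(E').$$

We also need three lemmas, which are proved in Section 5.5. The first turns estimates on $K$ into risk bounds.

**Lemma 1.** *Let $(\beta,{\rm bc})$ be any pair covered by Theorem 2, and let $\ell,L\to\infty$. For a sequence $A^*>0$, put*
$$\Psi(u)=\frac{K^{\rm bc}_{\Lambda_n,S}(uA^*)+\ell}{u\ell}.$$
*Fix $u,v>0$. Suppose that $\liminf(\Psi(u)-\Psi(v))>0$ along every sequence of cubes $S$ of side $(1+o(1))L$ with $(\Lambda_n,S)$ admissible. If $v<u$, then a scan test gives $\mathcal R_n(uA^*)\to0$. If $v>u$, then $\mathcal R_n(uA^*)\to1$.*

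The other two lemmas assume $\beta>\beta_c$ and treat large and small clusters separately, in the spirit of the separation of contours in [19]. Put $r=\lceil\log^2L\rceil$. For a box $B$, let $V_B$ count the vertices of $B$ whose cluster is finite and has diameter at least $r$. Let $Y_x=X_x$ if the cluster of $x$ has diameter less than $r$, and $Y_x=-1$ otherwise. Then $Y_x$ depends only on the edges and signs in $x+B_r$. With $\widehat Z_S=\sum_{x\in S}(Y_x+m)$, we have, under the minus boundary condition,
$$
\widehat Z_S\le Z_S\le\widehat Z_S+2V_S.\tag{5}
$$

**Lemma 2.** *There is $c_0>0$ such that, for large $L$, every box $B$ of side at most $L^2$ and every $v\ge1$,*
$$\phi(V_B\ge v)\le\exp\big(-c_0\max\{v^{(d-1)/d},r\}\big).$$

**Lemma 3.** *Let $S$ have side $L\to\infty$, with $(D,S)$ admissible or $D=\mathbb Z^d$. If $0\le\theta=O(1/L)$, then*
$$\log\mathbb E^-_De^{\theta\widehat Z_S}=(1+o(1))\,\chi s\theta^2/2+o(1).$$

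### 5.2. Proofs of the Detection Thresholds

**Proof of Theorem 3.** We verify the hypothesis of Lemma 1. We may pass to subsequences, and by monotonicity we may take $u$ close to $1$. Note that $\chi sA_G^2/2=\ell$, and that $A^*\to0$ in all three cases.

*Case $\lambda=0$.* Assume that $A^*/A_G\to\rho\in[0,1]$ and $A^*L\to a\in[0,\kappa]$. For $u<v<1$, Theorem 2(b) gives
$$\Psi(u)-\Psi(v)\to(v-u)\Big(\frac1{uv}-\rho^2\Big)>0 .$$
This proves the lower bound.

For the upper bound, take $u>1$ and $v=1$. If $a<\kappa$, then eventually $A^*=A_G$, and we may assume $ua<\kappa$. Part (b) gives $\Psi(u)-\Psi(1)\to u+u^{-1}-2>0$. If $a=\kappa$, then part (c) and $F(\kappa)=0$ give
$$\Psi(u)-\Psi(1)=\Big(\frac{F(u\kappa)}u+o(1)\Big)\frac{L^{d-1}}{\ell}\to\infty .$$

*Case $0<\lambda<w$.* Write $a=a(\lambda)$. For every $u\ne1$, part (c) and Proposition 1 give
$$\Psi(u)-\Psi(1)\to\frac a\lambda\Big(\frac{F(ua)+\lambda}{ua}-\frac{F(a)+\lambda}{a}\Big)>0 .$$

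*Case $\lambda>w$.* Put $\ell_1=\ell-wL^{d-1}$. Then $\ell_1/\ell\to1-w/\lambda>0$ and $A^*L\to\infty$. By part (d),
$$K(uA^*)+\ell=2m|S|uA^*+(u^2+1)\ell_1+o(\ell).$$
The linear term cancels in $\Psi(u)-\Psi(1)$. Hence, for $u\ne1$,
$$\Psi(u)-\Psi(1)\to(1-w/\lambda)(u+u^{-1}-2)>0.\qquad\square$$

**Proof of Corollary 4.** Here $\ell\le\log n\ll L$, so $\lambda=0$. The quantity $(A_GL)^2=2\ell/(\chi L^{d-2})$ tends to $0$ if $d\ge3$ and to $\infty$ if $d=2$. $\square$

**Proof of Theorem 5.** With $A^*=A_G$, Theorem 2(a) gives $\Psi(u)\to u+u^{-1}$. Lemma 1 with $v=1$ proves (i).

For (ii), assume ${\rm bc}=+$ by symmetry. The lower bound follows from (i). For the upper bound we combine one test for each sign and reject if either does. After a spin flip, it remains to show that $\mathcal R_n(uA_G)\to0$ for $u>1$ under ${\rm bc}=-$.

Pass to a subsequence along which $\lambda$ exists. If $\lambda\ne w$, the threshold in Theorem 3 is eventually at most $A_G$. If $\lambda=w$, Theorem 2(d) with $A^*=A_G$ gives $\Psi(u)-\Psi(1)\to u-1>0$, and Lemma 1 applies. $\square$

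### 5.3. Proof of Theorem 2

Translate so that $S=\{1,\dots,L\}^d$. Define
$$
\Delta(A)=\log\mathbb E_D^+e^{AM_S}-\log\mathbb E_D^-e^{AM_S}=2msA+K^+(A)-K^-(A).\tag{6}
$$
The derivative of $\Delta$ is the difference between the means of $M_S$ under the two boundary conditions, with field $A$ on $S$. By FKG, $\Delta$ is nondecreasing, and $\Delta(0)=0$.

Let $\mathcal Z^{+\pm}$ be the zero field partition function with spins $+1$ on $S$ and $\pm1$ outside $D$. Contract $S$ and $D^c$ to one vertex each, and let $\varrho$ be the two-point function of these two vertices. By spin flip symmetry,
$$
\Delta(\infty)=\log\frac{\mathbb P^+_D(\mathbf X\equiv1\text{ on }S)}{\mathbb P^-_D(\mathbf X\equiv1\text{ on }S)}=\log\frac{\mathcal Z^{++}}{\mathcal Z^{+-}}=\log\frac{1+\varrho}{1-\varrho}.\tag{7}
$$
We prove the parts in the order (a), (c), (b), (d).

**Proof of (a).** First let ${\rm bc}=+$. In a nonnegative field, freezing $X_y$ to $+1$ raises $\mathbb EX_x$ by
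$$\operatorname{Cov}(X_x,X_y)/(1+\mathbb EX_y)\le g(x-y).$$
Starting from $\mathbb P^+_{\mathbb Z^d}$, freeze the outer neighbors of $D$ one at a time. This gives
$$
0\le\mathbb E^+_DX_x-m\le Ce^{-c\operatorname{dist}(x,D^c)}.\tag{8}
$$
Hence $K'(0)=o(1)$.

For $\theta\in[0,A]$, (3) gives $K''(\theta)\le\chi s$. For a lower bound, fix $j$ and apply GHS at each $x$ with $x+B_j\subset S$:
$$K''(\theta)\ge(L-2j)^d\sum_{y\in B_j}\operatorname{Cov}^+_{B_j,A\mathbf 1}(X_0,X_y).$$
The sum tends to $\chi$ when first $A\to0$ and then $j\to\infty$. Thus $K''=(1+o(1))\chi s$ uniformly on $[0,A]$, and integrating twice proves the claim.

Now let $\beta<\beta_c$. In the FK representation, $\varrho$ is the probability that the two contracted vertices are connected. On this event, some vertex $x$ at distance $\lfloor\sqrt L/2\rfloor$ from $S$ is connected to the complement of $x+B_j$, where $j=\lfloor\sqrt L/3\rfloor$. Comparison with the wired measure on that box, together with (8), yields
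$$\varrho\le CL^d\,\mathbb E^+_{B_j}X_0\to0.$$
By (6) and (7), $K^-=K^+ +o(1)$. Finally, $K^-\le K^{\mathsf f}\le K^+$ by FKG. $\square$

**Proof of (c).** By FKG,
$$K^-_{S,S}\le K^-_{D,S}\le K^-_{\mathbb Z^d,S}.$$
By (4), $K^-_{S,S}(A)=(F(a)+o(1))L^{d-1}$. It remains to prove the matching upper bound for $K^-_{\mathbb Z^d,S}(A)$.

Fix an integer $R\ge3$ and let $D'=B_{3RL}$. Rescaling (4) and using (F6), we get
$$
L^{1-d}K^-_{D',S}(A)\to\sup_{E\subset[-3R,3R]^d}\{2ma|E\cap Q|-\operatorname{Per}(E)\}=F(a).\tag{9}
$$
We compare $\mathbb Z^d$ with $D'$ by cutting the plus clusters along a sparse shell. This is a version of the minimal section argument of [7].

Let $\widetilde{\mathbb P}$ be the joint law $\mathbb P^-_{\mathbb Z^d}$ tilted by $e^{AM_S}$. Its density is at most $e^{2As}$, and the tilt does not change the law of the edges given $\mathbf X$. Choose $b$, independent of $R$, with $c_0b^{(d-1)/d}>2a$. For large $L$, Lemma 2 gives
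$$\widetilde{\mathbb P}(V_{B_{RL}}<bL^d)\ge1/2.$$

For $2L\le j<RL$, let $N_j$ count the vertices $x$ with $|x|=j$ that are joined, by an open path inside $B_j$, to a vertex of $S$ with spin $+1$. Such vertices lie in finite clusters of diameter at least $L\ge r$. Therefore $\sum_jN_j\le V_{B_{RL}}$. It follows that, for some deterministic $j$,
$$\widetilde{\mathbb P}\Big(N_j\le\frac{bL^{d-1}}{R-2}\Big)\ge\frac1{2RL}.$$

Condition on $\mathbf X$ and on the edges in $B_j$. At most $dN_j$ edges leave $B_j$ from the counted vertices, and they are all closed with probability at least $e^{-2\beta dN_j}$. Let $H$ be the event that every plus cluster meeting $S$ is contained in $B_{RL}$. We have shown that
$$
\widetilde{\mathbb P}(H)\ge\frac1{2RL}\exp\Big(-\frac{2\beta db}{R-2}L^{d-1}\Big).\tag{10}
$$

Next define a product over the clusters contained in $B_{RL}$,
$$\Pi=\prod_{\mathsf C\subset B_{RL}}\frac{1+e^{2A|\mathsf C\cap S|}}2 .$$
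It depends only on the edges in $B_{RL+1}$. For large $L$,
$$
\widetilde{\mathbb P}(H)\,\mathbb E^-_{\mathbb Z^d}e^{A(M_S+s)}=\mathbb E^-_{\mathbb Z^d}\big[e^{A(M_S+s)};H\big]\le\phi[\Pi]\le2\phi_{D'}[\Pi]\le2\,\mathbb E^-_{D'}e^{A(M_S+s)}.
$$
For the first inequality, note that on $H$ only clusters contained in $B_{RL}$ contribute to $M_S+s$, and average over their signs. The second inequality is (F3). The third holds because the remaining finite clusters contribute factors of at least one.

Combining this with (9) and (10) gives
$$\limsup L^{1-d}K^-_{\mathbb Z^d,S}(A)\le F(a)+\frac{2\beta db}{R-2}.$$
Letting $R\to\infty$ proves (c), also for $D=\mathbb Z^d$. $\square$

**Proof of (b).** The lower bound follows from (5) and Lemma 3. For the upper bound, FKG allows us to take $D=\mathbb Z^d$. Assume $AL\le a<\kappa$. Fix conjugate exponents $p,q>1$, and choose $\delta>0$ with $2q\kappa\delta^{1/d}\le c_0/2$. By (5),
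$$
\mathbb Ee^{AZ_S}\le\mathbb E\big[e^{A\widehat Z_S+2AV_S};V_S\le\delta s\big]+e^{A\delta s}\phi(V_S>\delta s)+\mathbb E\big[e^{AZ_S};Z_S>\delta s\big].\tag{11}
$$

By Lemma 2, the second term is at most
$$\exp\big((\kappa\delta-c_0\delta^{(d-1)/d})L^{d-1}\big)=o(1).$$
The third term is at most
$$\exp\big(-(\kappa-a)\delta L^{d-1}+K^-_{\mathbb Z^d,S}(\kappa/L)\big).$$
This is $o(1)$ by (c), because $F(\kappa)=0$.

For $1\le v\le\delta s$ we have $v/L\le\delta^{1/d}v^{(d-1)/d}$, so $2qAv\le\frac{c_0}2v^{(d-1)/d}$. Lemma 2 therefore gives
$$\mathbb E\big[e^{2qAV_S};V_S\le\delta s\big]\le1+se^{-c_0r/2}=1+o(1).$$
By Hölder's inequality and Lemma 3 with $\theta=pA$, the first term of (11) is at most
$$\exp\big((p+o(1))\chi sA^2/2+o(1)\big).$$
Since $p>1$ is arbitrary, (b) follows. $\square$

**Proof of (d).** By (6) and (a), it suffices to show that $L^{1-d}\Delta(A)\to w$. For fixed $a$, we eventually have $A\ge a/L$. Monotonicity of $\Delta$, together with (a) and (c), gives
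$$\liminf L^{1-d}\Delta(A)\ge2ma-F(a).$$
By Proposition 1, the right side tends to $w$ as $a\to\infty$.

For the reverse inequality we bound $\Delta(\infty)$. Fix an even $k$ and let $S'=S+B_{k/2}$. Against the outside of each face of $S$, place $\lfloor L/(k+1)\rfloor^{d-1}$ cubes of side $k$, separated by gaps of one site and lying within the lateral extent of that face. Let $J$ be the total number of these cubes. They are pairwise nonadjacent, they lie in $D$ for large $L$, and each is bisected by a face of $S'$.

Now take each vertex of $D\setminus S$ that lies in none of these cubes. Merge it with $S$ if it belongs to $S'$, and with $D^c$ otherwise. Merging adds infinite ferromagnetic couplings, so by GKS it can only increase (7). After merging, the ratio in (7) factorizes. Each small cube contributes $\mathcal Z_k^+/\mathcal Z_k^\pm$. Each edge that leaves $S'$ and meets no small cube contributes $e^{2\beta}$. Hence
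$$\Delta(\infty)\le J\log(\mathcal Z_k^+/\mathcal Z_k^\pm)+2\beta\big(2d(L+k)^{d-1}-Jk^{d-1}\big).$$
Divide by $L^{d-1}$, let $L\to\infty$, and then let $k\to\infty$. By (2), the limit is $2d\tau_0=w$. $\square$

### 5.4. Proof of Proposition 1

The maximum defining $F$ is attained by (F6), and
$$2ma-F(a)=\min_{E\subset Q}\{\operatorname{Per}(E)+2ma|Q\setminus E|\}\le w.$$
The minimizers converge to $Q$ in $L^1$ as $a\to\infty$. Lower semicontinuity gives the first claim.

Let $0<\lambda<w$. The continuous function $(F(a)+\lambda)/a$ diverges at $0$ and tends to $2m$ at infinity. By the first claim, it is below $2m$ for large $a$. It therefore attains a minimum $\gamma\in(0,2m)$.

Suppose that $a_1<a_2$ are both minimizers. By convexity, $F(a)=\gamma a-\lambda$ on $[a_1,a_2]$. Let $E$ be a maximizer at the midpoint. Its affine function lies below $F$ and touches $F$ at an interior point. Hence $E$ is a maximizer on the whole interval, and $|E|=\gamma/(2m)\in(0,1)$.

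We obtain a contradiction from the standard comparison principle for such problems (cf. [3]). Fix $t\in(a_1/a_2,1)$ and $y\in Q$, and put $\Phi(x)=y+t(x-y)$. By scaling, $E'=\Phi(E)$ maximizes $2m(a_1/t)|\cdot|-\operatorname{Per}$ among subsets of $\Phi(Q)\subset Q$. Compare $E$ with $E\cup E'$, and $E'$ with $E\cap E'$. By (F6),
$$
2ma_2|E'\setminus E|\le\operatorname{Per}(E\cup E')-\operatorname{Per}(E)\le\operatorname{Per}(E')-\operatorname{Per}(E\cap E')\le\frac{2ma_1}t|E'\setminus E| .
$$
Since $a_1/t<a_2$, we get $\Phi(E)\subset E$ up to a null set.

Iterating, $E$ contains $\Phi^j(E)$ up to a null set. The set $\Phi^j(E)$ has volume $t^{jd}|E|$ and lies within Euclidean distance $\sqrt d\,t^j$ of $y$. So $E$ has positive upper density at every $y\in Q$. Lebesgue's density theorem forces $|E|=1$, a contradiction. $\square$

### 5.5. Proofs of the Technical Lemmas

**Proof of Lemma 1.** Write $A=uA^*$ and $A'=vA^*$. Each half of the proof uses one finite family of cubes for each $n$. Apply the hypothesis to the worst cube of that family. This gives $c>0$ and $\delta\in(0,1)$ such that, for large $n$, for every cube in the family, and for $\ell'=(1\pm\delta)\ell$,
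$$
\frac{K(A)+\ell'}u-\frac{K(A')+\ell'}v\ge c\ell .\tag{12}
$$

*Upper bound ($v<u$).* Let $b=\lceil\max\{\sqrt L,L/\ell\}\rceil=o(L)$. Let $\mathcal N$ consist of the cubes $z+\{1,\dots,L-3b\}^d$, with $z\in b\mathbb Z^d$, at distance at least $b$ from $\Lambda_n^c$. Every cube in $\mathcal C_s$ contains a member of $\mathcal N$, and $|\mathcal N|\le C\ell^de^\ell$.

Put $\ell'=(1+\delta)\ell$ and $t_S=(K(A')+\ell')/A'$. Reject when $Z_S\ge t_S$ for some $S\in\mathcal N$. By Markov's inequality, the Type I error is at most $|\mathcal N|e^{-\ell'}\to0$.

Under an alternative, choose $S\in\mathcal N$ inside the support of the field. By FKG, the Type II error is at most the probability of $\{Z_S<t_S\}$ under the field $A\mathbf 1_S$. By Markov's inequality and (12), this probability is at most
$$\exp\big((A-A')t_S+K(A')-K(A)\big)\le e^{-uc\ell}.$$

*Lower bound ($v>u$).* As in [6], we use a truncated second moment. Choose $N\ge c e^\ell$ cubes $S_1,\dots,S_N\in\mathcal C_s$ on a grid of mesh $2L$, at distance at least $L$ from $\Lambda_n^c$. The field $A\mathbf 1_{S_i}$ has likelihood ratio
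$$\mathcal L_i=\exp\big(AZ_{S_i}-K_{\Lambda_n,S_i}(A)\big).$$
Put $\ell'=(1-\delta)\ell$ and $f_i=\mathcal L_i\mathbf 1\{\mathcal L_i\le e^{\ell'}\}$. All expectations below are under the null. By (12),
$$
1-\mathbb Ef_i\le e^{-(v/u-1)\ell'}\,\mathbb E\mathcal L_i^{v/u}=\exp\Big(K(A')+\ell'-\frac vu\big(K(A)+\ell'\big)\Big)\le e^{-vc\ell}.\tag{13}
$$

Let $R=e^{\delta\ell/(2d)}$. For each $i$, at most $CR^d$ of the cubes lie within distance $RL$ of $S_i$, including $S_i$ itself. Since $\mathbb Ef_if_j\le e^{\ell'}$, these pairs contribute at most
$$CR^de^{\ell'}/N\le Ce^{-\delta\ell/2}$$
to the variance of $N^{-1}\sum_if_i$.

For the other pairs we use a device from [22]. The functions $e^\ell M_{S_i}\pm f_i$ are increasing, because $f_i$ depends only on the spins in $S_i$ and takes values in $[0,e^\ell]$. Apply FKG to the two pairings with opposite signs and add the results. With (3), this gives
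$$\operatorname{Cov}(f_i,f_j)\le e^{2\ell}\operatorname{Cov}(M_{S_i},M_{S_j})\le Ce^{2\ell}s^2e^{-cRL}\to0 .$$
So the variance of $N^{-1}\sum_if_i$ tends to zero. Together with (13), this shows that $\mathbb E|N^{-1}\sum_i\mathcal L_i-1|\to0$. The total variation distance between the null and the uniform mixture of these alternatives therefore vanishes, and $\mathcal R_n(A)\to1$. $\square$

**Proof of Lemma 2.** We use a Peierls argument for the blocks of (F4), with $\varepsilon$ depending only on $d$ and chosen below. The *cell* of $z$ is $kz+\{0,\dots,k-1\}^d$. A set is *$*$-connected* if it is connected by steps of supremum norm one.

Let $\mathsf C$ be a finite cluster of diameter at least $r>4k$ that meets $B$. Let $U_{\mathsf C}$ be the connected set of sites whose cells meet $\mathsf C$. Consider the sites whose blocks contain an open path of $\mathsf C$ with diameter at least $k$. They include all of $U_{\mathsf C}$. Let $T$ be their connected component containing $U_{\mathsf C}$. It is finite.

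If $z\in T$ is good, then $\mathsf C$ crosses the block of $z$ in every direction. In that case all nearest neighbors of $z$ belong to $T$.

Let $\Gamma_{\mathsf C}$ be the set of sites of $T$ adjacent to the infinite component of $T^c$. By the previous paragraph, all its sites are bad. It is $*$-connected by [14, Lemma 2.1]; see also [25]. On any coordinate line meeting $T$, the first and last points of $T$ belong to $\Gamma_{\mathsf C}$. Hence $\Gamma_{\mathsf C}$ and $T$ have the same coordinate projections and the same diameter, which is at least $r/(2k)$.

Let $U$ and $\Gamma$ be the unions of the sets $U_{\mathsf C}$ and $\Gamma_{\mathsf C}$ over all such clusters. The Loomis–Whitney inequality gives $|U|^{d-1}\le|\Gamma|^d$, and $V_B\le k^d|U|$. Thus $V_B\ge v\ge1$ implies
$$
|\Gamma|\ge\max\{k^{1-d}v^{(d-1)/d},\ r/(2k)\}.\tag{14}
$$

It remains to bound the tail of $|\Gamma|$. A $*$-component of $\Gamma$ with $i$ sites has $i\ge r/(2k)$. It also contains a site within distance $i$ of a site whose cell meets $B$. For a constant $b_d$ depending only on $d$, and for large $L$, the number of possible such components is at most
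$$(L^2+2i+2)^d\,b_d^{\,i}\le(eb_d)^i.$$
Summing over the compositions of $j$, there are at most $(2eb_d)^j$ possibilities for $\Gamma$ with $j$ sites.

Any set of $j$ sites contains at least $j/9^d$ sites whose boxes $kz+B_{4k}$ are disjoint. By (F4), all $j$ sites are bad with probability at most $\varepsilon^{j/9^d}$. Choose $\varepsilon$ so that $2eb_d\,\varepsilon^{1/9^d}\le1/4$. Then $\phi(|\Gamma|\ge j)\le2^{-j}$ for $j\ge1$, and (14) completes the proof. $\square$

**Proof of Lemma 3.** For $t\in[0,\theta]$, let $\mathbb E_t$ denote expectation under $\mathbb P_D^-$ tilted by $e^{t\widehat Z_S}$. Fix $x\in S$. Let $\mathcal F$ be generated by the edges and signs not in $x+B_{16r}$, and put $\mathbb E'=\mathbb E^-_D[\,\cdot\mid\mathcal F]$. Let $U$ be the sum of $Y_y$ over $y\in S$ with $|y-x|\le17r$.

The difference $\widehat Z_S-U$ is $\mathcal F$-measurable, and $|U|\le Cr^d$. Taylor's formula gives
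$$
\mathbb E_t[Y_x\mid\mathcal F]=\frac{\mathbb E'[Y_xe^{tU}]}{\mathbb E'[e^{tU}]}=\mathbb E'Y_x+t\operatorname{Cov}'(Y_x,U)+O(t^2r^{2d}).\tag{15}
$$

Suppose that $|y-x|\le7r$. Then $Y_x$ and $Y_y$ are determined in $x+B_{8r}$. By (F3), their conditional means and covariance differ from the infinite volume ones by $O(e^{-cr})$. In infinite volume, Lemma 2 gives $\mathbb P(Y_y\ne X_y)\le e^{-c_0r}$. Hence
$$\mathbb E'Y_x=-m+O(e^{-cr}),\qquad\operatorname{Cov}'(Y_x,Y_y)=g(y-x)+O(e^{-cr}).$$

If $|y-x|>7r$, then $Y_y$ is determined outside $x+B_{2r}$. Conditioning on everything outside that box and applying (F3) gives $\operatorname{Cov}'(Y_x,Y_y)=O(e^{-cr})$.

Substitute these estimates in (15), and use (3) for the tail of $g$. Uniformly in $x$ and $t$,
$$\mathbb E_t[Y_x+m]=t\sum_{y\in S}g(y-x)+O\big(t^2r^{2d}+e^{-cr}\big).$$
Sum over $x\in S$ and integrate over $t\in[0,\theta]$:
$$\log\mathbb E^-_De^{\theta\widehat Z_S}=\frac{\theta^2}2\sum_{x,y\in S}g(y-x)+O\big(s\theta^3r^{2d}+se^{-cr}\big).$$
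The double sum is $(1+o(1))\chi s$. Since $\theta r^{2d}\to0$ and $se^{-cr}\to0$, the lemma follows. $\square$
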